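# An entropy criterion for the convergence of the generalized proximal point algorithm on cones of measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** – We study the proximal point algorithm with φ-divergences for complementarity problems whose unknown is a nonnegative measure on a compact metric space. The operator is continuous from the weak topology to the uniform norm, φ belongs to the class Φ₄, the initial measure has full support, and the regularization parameters stay between two positive constants. We determine which solutions the method is guaranteed to find. It converges weakly to a given measure z for every paramonotone operator having z as its unique, strictly complementary solution if and only if z has finite support or finite entropy relative to the initial measure. For every other z we construct a strictly monotone affine operator, with a continuous kernel, for which the iterates do not converge. We also prove that, for each strictly monotone operator, the solvable problems on which the method fails correspond to a meager set of additive terms.

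**Keywords:** Complementarity problem, proximal point methods, φ-divergences, measures, relative entropy.

## 1. INTRODUCTION

This paper deals with complementarity problems in spaces of measures. Let $(\Omega,d)$ be a compact metric space and $M$ the cone of finite nonnegative Borel measures on $\Omega$. We write $\langle f,x\rangle=\int f\,dx$ and $|x|=x(\Omega)$. Convergence in $M$ means weak convergence, that is, against all $f\in C(\Omega)$. An operator $T:M\to C(\Omega)$ is *monotone* if
$$\langle Tx-Ty,x-y\rangle\ge0\quad\text{for all }x,y\in M,$$
and *strictly monotone* if equality forces $x=y$. The problem NCP($T$) asks for $z\in M$ such that
$$Tz\ge0,\qquad\langle Tz,z\rangle=0.\tag{1}$$
The *contact set* $\{Tz=0\}$ of a solution contains $\operatorname{supp}z$. The solution is *strictly complementary* if these two sets coincide.

For finite $\Omega$, (1) is the usual nonlinear complementarity problem. For infinite $\Omega$ it expresses optimality over measures, or equilibrium in a population with a continuum of strategies. The basic examples are the *affine integral operators*
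$$Tx=f+Ax,\qquad (Ax)(\omega)=\int A(\omega,\omega')\,dx(\omega'),$$
with $f$ and $A$ continuous.

The classical proximal point algorithm converges weakly in every Hilbert space whenever the maximal monotone operator has a zero, and its regularization parameters need not tend to $0$ [15]. Only norm convergence can be lost in infinite dimension [10]. The generalized proximal point algorithm (GPPA) replaces the squared distance by a φ-divergence $d_\varphi$ of Csiszár [8], so that the subproblems become equations:
$$Tx^k+\lambda_k\,\varphi'\!\left(\frac{dx^k}{dx^{k-1}}\right)=0.$$

In $\mathbf R^n$, Iusem and Teboulle [11] proved convergence for convex minimization with φ in a class Φ₄, recalled below. Auslender and Haddou [1] treated variational inequalities with the Kullback-Leibler divergence. Burachik and Iusem [5] proved convergence for paramonotone and pseudomonotone operators and a large subclass of Φ₄. The key to their proof is that the relative entropy $H(z,x^k)$ decreases, even when the algorithm uses another divergence.

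Less is known in infinite dimension. The Hilbert space theory of [4] requires a feasible set with nonempty interior. Entropic methods have been analyzed for convex minimization over measures [7], for the obstacle problem [12], and for measure-valued variational inequalities [2]. The argument of [5] extends to measures when $H(z,x^0)<\infty$, and finite entropy plays a similar role for the replicator equation [3]. This condition is automatic in $\mathbf R^n$. However, when $x^0$ is Lebesgue measure, it excludes every singular solution and some integrable ones. One may ask whether it is needed, or whether $d_\varphi(z,x^0)<\infty$ would be enough.

We answer this question under the following assumptions: $\varphi\in\Phi_4$, $x^0$ has full support, the $\lambda_k$ lie between two positive constants, and $T$ is continuous from $M$ to the uniform norm. Our main result, Theorem 6, is the following.

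*GPPA converges to $z$ for every paramonotone operator having $z$ as its unique, strictly complementary solution if and only if $\operatorname{supp}z$ is finite or $H(z,x^0)<\infty$.*

The criterion does not depend on φ. For densities on $[0,1]$, starting from Lebesgue measure, it singles out the class $L\log L$. Necessity is the main part of the proof, and it holds already among strictly monotone affine integral operators. Thus, unlike the classical method, GPPA can lose weak convergence in infinite dimension. We also show that the failure is exceptional: for a fixed strictly monotone $T$ and a generic $q\in C(\Omega)$, the method solves NCP($T+q$) whenever this problem is solvable.

The closest negative result known to us is due to Cai et al. [6]. They show that optimistic multiplicative weights, a related explicit method, has no uniform last-iterate rate in matrix games. In finite dimension that method still converges for small steps [14]. We take from [6] the idea that a coordinate of minute mass can stay unnoticed for a long time and then cause a large displacement. Our construction makes this happen infinitely often in one strictly monotone problem with a prescribed solution.

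## 2. φ-DIVERGENCES BETWEEN MEASURES

We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_1$ for the total variation. Let $\|\Delta\|_*$ be the supremum of $\langle f,\Delta\rangle$ over all 1-Lipschitz $f$ with $\|f\|\le1$. This norm metrizes convergence in $M$, and closed bounded subsets of $M$ are compact. If $x$ has full support, the measures $\rho x$ with $\log\rho$ bounded are dense in $M$.

**DEFINITION 1:** Φ₄ is the set of strictly convex $C^2$ functions $\varphi:(0,\infty)\to\mathbf R_+$ with $\varphi(1)=0$ and
$$1-\frac1t\le\varphi'(t)\le\log t\qquad(t>0).\tag{2}$$

This is the class of [5, 11], normalized by $\varphi''(1)=1$. It contains $\psi(t)=t\log t-t+1$, $t-\log t-1$ and $2(\sqrt t-1)^2$. We define $\varphi(0)$ and $\varphi'(\infty)\ge1$ as limits, possibly infinite.

**DEFINITION 2:** If $y=\rho x+y_s$ is the Lebesgue decomposition of $y$ with respect to $x$, then
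$$d_\varphi(y,x)=\int\varphi(\rho)\,dx+\varphi'(\infty)|y_s|,$$
with $\infty\cdot0=0$. The *relative entropy* is $H=d_\psi$.

The function $d_\varphi(\cdot,x)$ is convex and lower semicontinuous on $M$ (see [13], Sect. 2).

Fix $z\in M$ and a finite Borel partition $\mathcal P$ of $\Omega$, whose members we call *cells*. Put
$$E(x)=\sum_{C\in\mathcal P}\left(z(C)\log\frac{z(C)}{x(C)}-z(C)+x(C)\right),\qquad z_x=\sum_{z(C)>0}\frac{z(C)}{x(C)}\,x|_C .$$
The measure $z_x$ is defined whenever $E(x)<\infty$.

**PROPOSITION 1:**

*i) If $a\in M$ and $z$ give the same mass to each cell, then $E(x)\le H(a,x)$, with equality for $a=z_x$. Refining $\mathcal P$ does not decrease $E$.*

*ii) As a function of the vector $(x(C))_{C\in\mathcal P}$, $E$ is continuous where finite, has compact level sets, and vanishes only at $(z(C))_{C\in\mathcal P}$.*

*iii) If $|x|,|z|\le1$, then $\sum_C|x(C)-z(C)|\le2\sqrt{E(x)}$.*

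*Proof:* Item (i) is Jensen's inequality and (ii) is elementary. For (iii), use $\psi(t)\ge(\sqrt t-1)^2$ and the Cauchy-Schwarz inequality. □

## 3. PARAMONOTONICITY

Except for some auxiliary operators in Section 7, every $T$ is assumed monotone and continuous from $M$ to $(C(\Omega),\|\cdot\|)$.

**DEFINITION 3:** $T$ is *paramonotone* if $\langle Tx-Ty,x-y\rangle=0$ implies $Tx=Ty$.

Strictly monotone operators are paramonotone, and their problems have at most one solution. For any solution $z$,
$$\langle Ty,y-z\rangle=\langle Ty-Tz,y-z\rangle+\langle Tz,y\rangle\ge0.\tag{3}$$
If $T$ is paramonotone, equality in (3) implies that $y$ is also a solution.

**LEMMA 1:** *Let $T$ be paramonotone, with a unique solution $z$. For every $\delta>0$ there is $c(\delta)\in(0,\delta)$ such that*
$$\langle Tx+q,x-a\rangle\ge c(\delta)$$
*whenever $x,a\in M$ and $q\in C(\Omega)$ satisfy $\|x-z\|_*\ge\delta$, $\|a-z\|_*\le c(\delta)$ and $\|q\|\le c(\delta)$.*

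*Proof:* The expression (3) is positive on the compact sphere $\{y\in M:\|y-z\|_*=\delta\}$. By continuity, the claim holds for $x$ on this sphere. If $x$ is outside it, take $y=a+t(x-a)$ on the sphere, with $0<t<1$. Monotonicity gives $\langle Tx+q,x-a\rangle\ge t^{-1}\langle Ty+q,y-a\rangle$. □

## 4. STATEMENT OF THE ALGORITHM

Let $\varphi\in\Phi_4$, $\lambda_k>0$ and $h_k=1/\lambda_k$.

i) **Initialization:** Choose $x^0\in M$ with full support.

ii) **Iterative step:** Given $x^{k-1}$, find $x^k\in M$ such that, with $u^k=Tx^k$,
$$x^k\ \text{ minimizes }\ y\mapsto\langle u^k,y\rangle+\lambda_kd_\varphi(y,x^{k-1})\ \text{ over }M.\tag{4}$$

Write $x^k=\rho x^{k-1}+x_s$. In (4), the density and the singular part can be varied separately on arbitrary Borel sets. Since $\varphi'(0+)=-\infty$, it follows that $\rho>0$ and
$$\varphi'(\rho)=-h_ku^k\quad x^{k-1}\text{-a.e.},\qquad\varphi'(\infty)=-h_ku^k\quad x_s\text{-a.e.}\tag{5}$$
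In particular $x^k$ has full support, and for finite $\Omega$ we recover the iteration of [5]. From (2) and (5),
$$x^k\ge e^{-h_ku^k}x^{k-1},\qquad(1+h_ku^k)\,x^k\le x^{k-1}.\tag{6}$$
The first estimate below is the counterpart of inequality (31) in [5].

**LEMMA 2:** *Suppose that (6) holds for a bounded Borel function $u^k$. Then, for all $a\in M$,*
$$H(a,x^k)\le H(a,x^{k-1})-h_k\langle u^k,x^k-a\rangle.\tag{7}$$
*If $E(x^{k-1})<\infty$, then also*
$$E(x^k)\le E(x^{k-1})-h_k\langle u^k,x^k-z_{x^{k-1}}\rangle.\tag{8}$$

*Proof:* When finite, $H(a,x)=\int\log(da/dx)\,da-|a|+|x|$. By (6), passing from $x^{k-1}$ to $x^k$ increases the integral by at most $h_k\langle u^k,a\rangle$, and the mass by at most $-h_k\langle u^k,x^k\rangle$. This gives (7). For (8), take $a=z_{x^{k-1}}$ and use Proposition 1(i). □

## 5. WELLDEFINEDNESS OF THE SEQUENCE

**THEOREM 1:** *If NCP($T$) has a solution, every step (4) has a solution. This solution is unique if $T$ is strictly monotone.*

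*Proof:* Put $x=x^{k-1}$, $\lambda=\lambda_k$ and $F=\lambda d_\varphi(\cdot,x)$. By (2), $F(y)\ge\frac\lambda2(|y|-2|x|)$. Hence $Y_r=\{F\le r\}$ is compact and convex. By approximating a solution, choose $a\in M$ with $F(a)<\infty$ and $Ta\ge-\lambda/4$. Let $r\ge F(a)$, and define on $Y_r\times Y_r$
$$f(y,y')=\langle Ty,y-y'\rangle+F(y)-F(y').$$
This function is lower semicontinuous in $y$, concave in $y'$, and zero on the diagonal. Under these conditions, Ky Fan's inequality [9] provides $y\in Y_r$ with $f(y,\cdot)\le0$ on $Y_r$. By monotonicity,
$$F(y)\le F(a)+\langle Ta,a-y\rangle\le F(a)+\langle Ta,a\rangle+\tfrac12F(y)+\tfrac\lambda2|x|.$$
Thus $F(y)<r$ when $r$ is large. Convexity then extends $f(y,\cdot)\le0$ to all of $M$, which is (4). For two solutions $y,y'$, adding the corresponding inequalities gives $\langle Ty-Ty',y-y'\rangle\le0$. This proves the last claim. □

## 6. CONVERGENCE RESULTS

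We begin with the case covered by the argument of [5].

**THEOREM 2:** *Let $T$ be paramonotone and $\{\lambda_k\}$ bounded above. If some solution $z$ satisfies $H(z,x^0)<\infty$, then $\{x^k\}$ is bounded and all its cluster points are solutions.*

*Proof:* By (3) and (7), $H(z,x^k)$ is nonincreasing and $\langle Tx^k,x^k-z\rangle\to0$. Proposition 1 with $\mathcal P=\{\Omega\}$ gives boundedness. Every cluster point yields equality in (3). □

From now on we assume that
$$0<\lambda_-\le\lambda_k\le\lambda_+<\infty.\tag{9}$$
Without finite entropy, we can still compare the iterates with approximations of $z$, as is done in [7] for minimization. This controls most of the iterates.

**LEMMA 3:** *Let $T$ be paramonotone, with a unique solution $z$. Given $\delta,\varepsilon>0$ and $\lambda_\pm$, there is $\eta>0$ with the following property. If $\|q\|\le\eta$ and $\{x^k\}$ is any GPPA sequence for $T+q$, then $\{k:\|x^k-z\|_*\ge\delta\}$ has upper density at most $\varepsilon$.*

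*Proof:* Let $c=c(\delta)$. Choose $\delta'\in(0,c]$ such that $|\langle Tx+q,x-a\rangle|\le\varepsilon c\lambda_-/\lambda_+$ whenever $\|x-z\|_*$, $\|a-z\|_*$ and $\|q\|$ are at most $\delta'$. Put $\eta=c(\delta')$, and take $a$ with $\|a-z\|_*\le\eta$ and $H(a,x^0)<\infty$.

By Lemma 1, each term $h_k\langle u^k,x^k-a\rangle$ is at least $-\varepsilon c/\lambda_+$. It is at least $c/\lambda_+$ when $\|x^k-z\|_*\ge\delta$. By (7), the partial sums of these terms are bounded above, and the claim follows. □

When the contact set is finite, the exceptional indices can be ruled out.

**THEOREM 3:** *Let $T$ be paramonotone, with a unique solution $z$ whose contact set is finite. Given $\delta>0$ and $\lambda_\pm$, there is $\eta>0$ such that every GPPA sequence for $T+q$, with $\|q\|\le\eta$ and parameters as in (9), satisfies $\|x^k-z\|_*\le\delta$ for all large $k$. In particular, $x^k\to z$ when $q=0$.*

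*Proof:* Decreasing $\delta$, and taking $\eta$ small, we may assume that $Tx+q\ge-\lambda_-/2$ whenever $\|x-z\|_*\le\delta$.

Let $\mathcal P$ consist of the open balls $C_1,\dots,C_p$ of radius $r$ around the contact points, and of the remainder $C_0$. For small $r$,
$$\|x-z\|_*\le r|x|+\sum_i|x(C_i)-z(C_i)|.$$
Hence there are $\alpha,r_1>0$ such that $E(x)\le\alpha$ implies $\|x-z\|_*\le\delta$, for every $r\le r_1$. We take $r_1$ so small that the closed balls of that radius are disjoint.

Choose Lipschitz functions $f_i$ with values in $[0,1]$, equal to $1$ on the $i$-th of these balls and to $0$ on the others. Then $|x(C_i)-z(C_i)|\le|\langle f_i,x-z\rangle|+x(C_0)$. So there is $\beta\in(0,\delta]$, independent of $r\le r_1$, such that
$$\|x-z\|_*\le\beta\ \text{ and }\ x(C_0)\le\beta\quad\Longrightarrow\quad E(x)\le\alpha.$$

Now fix $r\le r_1$ with $r|z|\le c(\beta)$, and let $\eta\le c(\beta)$. Since $\|z_x-z\|_*\le r|z|$, Lemma 1 and (8) give $E(x^k)\le E(x^{k-1})$ whenever $\|x^k-z\|_*\ge\beta$. Consequently, if $E(x^{k-1})\le\alpha$, then
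$$\|x^k-z\|_*\le\delta,\qquad\text{and}\qquad x^k(C_0)\le\beta\ \Rightarrow\ E(x^k)\le\alpha.\tag{10}$$

The set $C_0$ is compact, $z(C_0)=0$, and $Tz>0$ on $C_0$. Thus, for small $\eta$, there are $\gamma\in(0,1]$ and a neighborhood of $z$ whose elements satisfy
$$\|x-z\|_*\le\beta,\qquad x(C_0)\le\beta/2,\qquad Tx+q\ge\gamma\lambda_+\ \text{ on }C_0.$$
Call $k$ *good* if $x^k$ is in this neighborhood. Let $\pi_0=1$, and put $\pi_k=\pi_{k-1}/(1+\gamma)$ for good $k$ and $\pi_k=2\pi_{k-1}$ otherwise. By (6),
$$x^k(C_0)\le\frac{\pi_k}{\pi_{k-1}}\,x^{k-1}(C_0)\quad\text{whenever }\|x^k-z\|_*\le\delta.\tag{11}$$

By Lemma 3, $\pi_k\to0$ if $\eta$ is small enough. Choose $j\ge1$ such that $\pi_{j-1}=\max_k\pi_k$. Then $j$ is good, and $\pi_k\le2\pi_j$ for all $k$. Using (10) and (11), induction gives
$$x^k(C_0)\le\frac{\beta\pi_k}{2\pi_j}\le\beta,\qquad E(x^k)\le\alpha\qquad(k\ge j).$$
The conclusion follows. □

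**THEOREM 4:** *Let $T$ be strictly monotone. There is a dense $G_\delta$ set $\mathcal G\subset C(\Omega)$ with the following property. If $q\in\mathcal G$ and NCP($T+q$) is solvable, then GPPA converges to its solution, for all $\varphi\in\Phi_4$, all $x^0$ of full support and all parameters satisfying (9).*

*Proof:* Let $Q$ be the set of $q$ for which the problem is solvable, and $Q_0$ the subset for which the contact set is finite. Take $q\in Q$, with solution $z$. Approximate $z$ by a finitely supported measure $z'$ carried by $\operatorname{supp}z$. Put
$$q'=q+Tz-Tz'+\varepsilon\,d(\cdot,\operatorname{supp}z'),$$
where the distance to the empty set is read as $1$. Then $z'$ solves NCP($T+q'$), with contact set $\operatorname{supp}z'$. Hence $Q_0$ is dense in $Q$.

For each $q'\in Q_0$, apply Theorem 3 to $T+q'$ with $\delta=\lambda_-=1/m$ and $\lambda_+=m$. Let $O_m$ be the union of the resulting open balls and of $C(\Omega)\setminus\overline Q$. This set is open and dense. Put $\mathcal G=\bigcap_mO_m$.

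For $q\in\mathcal G\cap Q$, every GPPA sequence eventually stays in a ball of radius $1/m$, for each large $m$. It is therefore a Cauchy sequence. By Lemma 3, the solution is one of its cluster points. □

## 7. DIVERGENCE RESULTS

**THEOREM 5:** *Let $\varphi\in\Phi_4$, let (9) hold, and let $x^0$ have full support. Suppose that $z\in M$ has infinite support and $H(z,x^0)=\infty$. Then there are a continuous kernel $A$ and a continuous $q\ge0$, with $\{q=0\}=\operatorname{supp}z$, such that*
$$Tx=q+A(x-z)\tag{12}$$
*is strictly monotone and its GPPA sequence satisfies $|x^k|>2|z|$ for infinitely many $k$.*

The operator is built in stages. Each stage contributes two sets $B$ and $D$, where $D$ has minute mass and grows at a rate proportional to the deficit of mass on $B$. A very weak force can empty $B$ before $D$ is large enough to react. The growth of $D$ then empties the set $B$ of the preceding stage, and so on, until the total mass doubles. Infinite entropy supplies the initial force at every stage.

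### 7.1. Notation

Put $\mu=x^0$. Since $d_\varphi$ is positively homogeneous, we may assume that $|z|=1/2$.

Fix an accumulation point $\omega_*$ of $\operatorname{supp}z$, and let $\nu=\mu+z+\delta_{\omega_*}$. Let $\mathcal A$ be the algebra of Borel sets with $\nu$-null boundary. Around each point it contains the balls of all but countably many radii, so every Borel set can be approximated in $\nu$-measure by members of $\mathcal A$. For $C\in\mathcal A$, $z(C)>0$ implies $\mu(C)>0$.

All partitions below are finite, with nonempty cells in $\mathcal A$. The cell containing $\omega_*$ is denoted by $U$. It is a neighborhood of $\omega_*$, so $z(U)>0$.

Every neighborhood of $\omega_*$ contains closed balls in $\mathcal A$ that avoid $\omega_*$, have positive $z$-mass, and have arbitrarily small $\nu$-mass. Such a ball $B$ is *suitable* if the entropy of $z$ relative to $\mu$ remains infinite on $\Omega\setminus B$. Of two disjoint balls of this kind, at least one is suitable. Fix a suitable ball $B_0$.

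Let $G_k(u)=\log\big((\varphi')^{-1}(-h_ku)\big)$. There are $\Gamma\ge\max\{1,1/\lambda_-\}$ and $u_0\in(0,1/\Gamma]$ such that
$$-\Gamma\le G_k'\le-1/\Gamma\quad\text{on }[-u_0,u_0],\ \text{for all }k.$$

**DEFINITION 4:** A *path* is a finite sequence in $M$, indexed by consecutive integers, such that
$$|x^k|\le1,\qquad x^k=e^{G_k(u^k)}x^{k-1},$$
for some Borel functions with $|u^k|\le u_0$.

We relabel paths as $x^0,\dots,x^N$, and understand conditions on $u^k$ almost everywhere with respect to the measures of the path. Paths satisfy (6). The restriction of a path to a Borel set is again a path. In one step, the mass of any set changes by a factor between $1/e$ and $e$.

We also have a comparison rule. Suppose that $u^k\le c$ on a set $Y$ of positive mass, and $u^k\ge c+v-v'$ on a set $X$, where $v,v'\ge0$. Then
$$\frac{x^k(X)}{x^k(Y)}\le e^{\Gamma v'-v/\Gamma}\,\frac{x^{k-1}(X)}{x^{k-1}(Y)}.\tag{13}$$

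Put $K_0=5+4/z(B_0)$. Choose $m\ge\max\{1,|\mu|\}$ such that $(t-\frac12)^2>\frac{K_0}2(t+\frac12)$ for $t>m$. Then choose $\sigma>0$ with $K_0\sigma(m+2)\le u_0/6$.

An operator (12), with $A$ and $q$ Borel, is *admissible* if
$$q\ge0,\quad\langle q,z\rangle=0,\quad\|A\|,\|q\|\le K_0\sigma,\quad\langle A\Delta,\Delta\rangle\ge\sigma\Delta(\Omega)^2$$
for all signed measures $\Delta$. It is a *step operator* on $\mathcal P$ if $q$ is constant on cells and $A$ is constant on products of cells. Its *orbit* is its GPPA sequence starting at $\mu$. We put
$$\operatorname{dist}(T,T')=\|q-q'\|_{L^1(\nu)}+\|A-A'\|_{L^1(\nu\otimes\nu)}.$$

**LEMMA 4:** *An admissible operator that is continuous, or is a step operator, has a unique orbit. This orbit satisfies $\|Tx^k\|\le u_0$ and $x^k=e^{G_k(Tx^k)}x^{k-1}$. For fixed $k$, the map $T\mapsto x^k$ is Lipschitz from $\operatorname{dist}$ to $\|\cdot\|_1$.*

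*Proof:* Existence follows from Theorem 1, applied in the step case to the finite set of cells of positive $\mu$-mass. We have
$$\langle Tx,x\rangle\ge\sigma\left(|x|-\tfrac12\right)^2-\tfrac12K_0\sigma\left(|x|+\tfrac12\right),$$
which is positive for $|x|>m$. Thus (6) gives $|x^k|\le m$, so $\|Tx^k\|\le u_0$. By (5), there is no singular part and the stated recursion holds. In particular, $e^{-k}\mu\le x^k\le e^k\mu$.

If $\{y^k\}$ is an orbit of $T'$, then
$$\|x^k-y^k\|_1\le e\|x^{k-1}-y^{k-1}\|_1+e\Gamma\Big(mK_0\sigma\|x^k-y^k\|_1+e^{2k}\operatorname{dist}(T,T')\Big).$$
Since $e\Gamma mK_0\sigma<1/2$, induction proves uniqueness and the Lipschitz bound. □

An admissible step operator on $\mathcal P$ is *definite* if $\langle A\Delta,\Delta\rangle\ge\sigma_T\sum_{C\in\mathcal P}\Delta(C)^2$ for some $\sigma_T>0$.

**LEMMA 5:** *Let $T$ be definite. For every $\beta>0$ there is $\varepsilon>0$ with the following property. If a path satisfies $E(x^{k-1})<\infty$ and*
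$$\langle u^k-Tx^k,\ z_{x^{k-1}}-x^k\rangle\le\varepsilon+t,\qquad t\ge0,$$
*then $E(x^k)\le\max\{\beta,\ E(x^{k-1})+\Gamma t\}$.*

*Proof:* Put $S=\sigma_T\sum_C(x^k(C)-z(C))^2$. Since $Tx^k$ is constant on cells, (8) gives $E(x^k)\le E(x^{k-1})+h_k(\varepsilon+t-S)$. This suffices if $S\ge\varepsilon$. For small $\varepsilon$, the alternative $S<\varepsilon$ implies $E(x^k)\le\beta$, by Proposition 1(ii). □

### 7.2. One stage of the construction

The next property says that favoring any small subset of $U$ by the amount $R$ eventually pushes the total mass above $1$.

**DEFINITION 5:** Let $T$ be definite on $\mathcal P$, and let $R>0$. The triple $(\mathcal P,T,R)$ is *excitable* if there are $\eta\in(0,1/e]$ and $L\ge1$ with the following property. For every Borel set $D\subset U$ and every path with
$$E(x^0)\le\eta,\qquad0<x^0(D)\le\eta,\qquad|u^k-Tx^k+R1_D|\le\eta\quad(1\le k\le N),\tag{14}$$
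we have
$$N\le L\log\frac1{x^0(D)},\qquad\sum_{k=0}^Nx^k(D)\le L.\tag{15}$$

In this subsection we fix an excitable triple and a suitable ball $B\subset U$. We put $\kappa=R/z(B)$ and assume $\|A\|+2\kappa\le K_0\sigma$. In particular, $\|A\|,\kappa\le1$. For $D\subset U\setminus B$, let $J_D$ be the antisymmetric kernel given by
$$J_D\Delta=\kappa\,\Delta(B)1_D-\kappa\,\Delta(D)1_B.$$
On $D$ we have $J_D(x-z)=-R+\kappa x(B)$.

**LEMMA 6:** *There are $\delta\in(0,1)$ and $L_1\ge1$ with the following property. Let $D,W$ be disjoint Borel subsets of $U\setminus B$, with $z(D)\le\delta$, and let $0<v\le1$. Consider a path with*
$$E(x^0)\le\delta,\qquad x^0(D)=e^{-b},\qquad x^0(W)=e^{-b'},$$
$$u^k=Tx^k+J_D(x^k-z)+g^k,\qquad|g^k|\le\delta,\qquad\inf_Bg^k-\sup_Wg^k\ge v.$$
*If $vb\ge L_1(1+b')$, then $N\le L_1b$.*

*Proof:* Choose $\beta\in(0,\eta/3]$ such that $E(x)\le\beta$ implies both $x(U)\ge z(U)/2$ and $E(\tilde x)\le\eta$, whenever $\tilde x$ is obtained from $x$ by removing mass at most $\beta$. Take $\varepsilon$ from Lemma 5, and put $\delta=\min\{\beta,\varepsilon/9\}$.

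Let $j=\lfloor b/2\rfloor$. We may assume $N\ge j$. Note that $b\ge L_1$. For large $L_1$ we therefore have $j\ge b/3$ and
$$e^{-3b/2}\le x^k(D)\le e^{-b/2}\le\delta\quad(k\le j),\qquad\sum_{k\le j}x^k(D)\le1.$$
For $k\le j$, it follows that $|u^k-Tx^k|\le3\delta+1_D$. If $E(x^{k-1})\le\beta$, then $z_{x^{k-1}}(D)\le2\delta$, so the pairing in Lemma 5 is at most $9\delta$. By induction, $E(x^j)\le\beta$.

Since $Tx^k$ is constant on $U$, (13) applied to $B$ and $W$ gives
$$x^k(B)\le\exp\Big(b'-\frac{vk}\Gamma+\Gamma\sum_{i\le k}x^i(D)\Big).$$
For $k\ge j$ we have $vk\ge L_1(1+b')/3$. Hence, if $L_1$ is large,
$$k\ge j\ \text{ and }\ \sum_{i=j}^kx^i(D)\le L+1\quad\Longrightarrow\quad x^k(B)\le\beta.\tag{16}$$

Let $\tilde x^k$ be the restriction of $x^k$ to $\Omega\setminus B$. By (16), $E(\tilde x^j)\le\eta$. Whenever $x^k(B)\le\beta$, we also have, outside $B$,
$$|u^k-T\tilde x^k+R1_D|\le2\beta+\delta\le\eta.$$

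Suppose that $\sum_{i=j}^{k-1}x^i(D)\le L$. Then (16) applies at all times from $j$ to $k$, so $\tilde x^j,\dots,\tilde x^k$ satisfies (14). By (15), $\sum_{i=j}^kx^i(D)\le L$. Thus, by induction, (14) holds up to time $N$. Now (15) gives $N-j\le3Lb/2$, and it suffices to take $L_1\ge2L$. □

A statement holds *for small $D$* if it holds for all $D\in\mathcal A$ with $D\subset U\setminus B$, $z(D)>0$ and $\nu(D)$ sufficiently small.

Let $s\ge0$ be a function that is constant on the cells of some partition and vanishes on $B$. Put
$$s_D=s1_{\Omega\setminus D},\qquad\ell=\log\frac1{\mu(D)},\qquad\varepsilon_D=\frac1{3\Gamma L_1\ell},$$
$$F_D\Delta=\varepsilon_D\big(\Delta(B)s_D-\langle s_D,\Delta\rangle1_B\big),\qquad T^Dx=Tx+(J_D+F_D)(x-z).$$
The kernel $F_D$ is antisymmetric, and $\|F_D\|\to0$ as $\nu(D)\to0$. Thus $T^D$ is admissible for small $D$, and $\operatorname{dist}(T^D,T)\to0$. We denote its kernel by $A^D$.

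The next lemma is the only place where infinite entropy is used.

**LEMMA 7:** *For every $n$, one can choose $s$ so that, for small $D$, the orbit of $T^D$ satisfies $|x^k|>1$ for some $k\ge n$.*

*Proof:* Let $\{y^k\}$ be the orbit of $T$. Since $E(\mu)<\infty$, (8) and definiteness give $y^k(C)\to z(C)$ for every cell. Fix $j\ge n$ with $E(y^j)<\delta$. Let $p\in(0,1]$ be a lower bound for the positive numbers among $\mu(C\setminus B)$, $C\in\mathcal P$. Put
$$b_0=j+\log(2/p),\qquad\Lambda=6\Gamma L_1^2(1+b_0).$$
We choose $s$ so that
$$\langle s,z\rangle>\Lambda+2,\qquad\int_{\{s>0\}}e^{2s}\,d\mu<\frac p4e^{-2j}.\tag{17}$$

To see that this is possible, recall that $B$ is suitable. If $z$ has a singular part outside $B$, take a large multiple of the indicator of a $\mu$-null subset of $\Omega\setminus B$ with positive $z$-mass. Otherwise $z=f\mu$ outside $B$, and $\int_{\Omega\setminus B}\log^+f\,dz=\infty$. Take $\frac12\log f$ on $\{t<f<t'\}\setminus B$ and zero elsewhere, with $t$ large and then $t'$ larger. In both cases, the strict inequalities survive approximation by a simple function, followed by approximation of its level sets in $\mathcal A$.

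Let $\{x^k\}$ be the orbit of $T^D$. For small $D$, Lemma 4 gives $E(x^j)\le\delta$, and
$$b:=\log\frac1{x^j(D)}\in[\ell/2,2\ell],\qquad\langle s_D,z\rangle\ge\Lambda+1.$$
For each cell with $\mu(C\setminus B)>0$, put $C^\circ=C\setminus(B\cup D\cup\{s>0\})$. Then $\mu(C^\circ)\ge p/2$, so $x^j(C^\circ)\ge e^{-b_0}$.

Let $N=\lfloor3L_1\ell\rfloor$, and suppose that $|x^k|\le1$ for $j\le k\le j+N$. Outside $B\cup D$ we have $u^k\ge Tx^k-\varepsilon_Ds_D$, and on $C^\circ$ we have $u^k=Tx^k$. Apply (13) to $C^\circ$ and each level set of $s_D$ in $C$. As $\Gamma\varepsilon_DN\le1$, we get
$$x^k\le e^{j+b_0}e^{s}\mu\quad\text{on }\{s_D>0\}.$$
By (17), $\langle s_D,x^k\rangle\le1$.

Hence $g^k=F_D(x^k-z)$ is at least $v=\varepsilon_D\Lambda$ on $B$, and vanishes on $W=U^\circ$. For small $D$ we also have $|g^k|\le\delta$ and $v\le1$. Finally,
$$vb\ge\frac{\Lambda}{6\Gamma L_1}=L_1(1+b_0).$$
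Lemma 6 gives $N\le2L_1\ell$, which is false for small $D$. □

Fix such an $s$. We now show that excitability can be passed on with an arbitrarily small value of $R$. The exceptional set $X$ in the statement will allow us to restore continuity.

**LEMMA 8:** *Let $0<R'\le\delta/2$. For small $D$, there is $\gamma>0$ such that $(\mathcal P',T',R')$ is excitable whenever the following conditions hold:*

*i) $T'x=q'+A'(x-z)$ is definite on a refinement $\mathcal P'$ of $\mathcal P$;*

*ii) $D$ and a set $X$ with $z(X)\le\gamma$ are unions of cells of $\mathcal P'$, and the cell $U'$ containing $\omega_*$ is disjoint from $B\cup D\cup X$;*

*iii) $|q'-q|\le\gamma$ on $\Omega\setminus X$, and $|A'-A^D|\le\gamma$ on $(\Omega\setminus X)^2$.*

*Proof:* Let $E'$ correspond to $\mathcal P'$. The constants $K_1,K_2,K_3$ depend only on $R'$ and $\Gamma$. Put
$$\rho=e^{R'/(2\Gamma)},\qquad K_1=\Gamma\Big(1+\frac e{1-\rho^{-1}}\Big),$$
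and choose $\theta>0$ with $(1+eK_1)\theta\le\min\{(R'/4)^2,\delta/2\}$.

Given the data in (i)–(iii), choose $\beta\in(0,\theta)$ so small that $E'(x)\le(1+eK_1)\beta$ implies
$$x(D\cap\{q'=0\})\ge\tfrac12z(D),\qquad x(D)\le2z(D),\qquad x(X)\le2\gamma.\tag{18}$$
Take $\varepsilon$ from Lemma 5 for $T'$ and $\beta$, and put $\eta'=\min\{\beta,\varepsilon/2,R'/8\}$.

Consider a path satisfying (14) for the primed data and a set $W\subset U'$. Write $m_k=x^k(W)$. Lemma 5 gives
$$E'(x^k)\le\beta+\Gamma\sum_{i\le k}m_i.\tag{19}$$
By Proposition 1(iii) and $\|A'\|\le1/2$,
$$\|T'x^k-q'\|\le\sqrt{E'(x^k)}.\tag{20}$$

Let $j$ be the first index with $m_j>\theta$, or $N$ if there is none. We claim that
$$E'(x^k)\le\beta+K_1m_k,\qquad m_k\ge\rho\,m_{k-1}\qquad(1\le k\le j).\tag{21}$$
Assume this for the preceding indices. The first inequality follows from (19) and $m_{k-1}\le em_k$. Since $m_k\le e\theta$ and $q'=0$ on $U'$, (20) then gives $u^k\le-R'/2$ on $W$. This proves the second inequality.

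If $m_k$ never exceeds $\theta$, (21) already implies (15). So suppose that $m_j>\theta$.

Let $i\le j$ be the first index with $m_i>\beta$. By (21), $x^i$ satisfies (18). For $i<k\le j$, we have outside $W$
$$|u^k-q'|\le\sqrt{(1+K_1)m_k}+m_k.$$
By the geometric growth in (21), these bounds have sum at most $K_2$. Since $q'\ge0$, we obtain, with $K_3=2e^{\Gamma K_2}$,
$$z(D)/K_3\le x^j(D)\le K_3z(D),\qquad x^j(X)\le K_3\gamma.\tag{22}$$

Put $\ell'=\log(1/z(D))$ and $N'=\lfloor2L_1\ell'\rfloor+1$. Suppose that $N\ge j+N'$. For $j\le k\le j+N'$, let $\tilde x^k$ be the restriction of $x^k$ to $\Omega\setminus X$. The discarded mass is at most $K_3e^{N'}\gamma$.

We take $D$ small, and then $\gamma$ small in terms of $D$. By (21), (22) and (iii), this ensures that
$$E(\tilde x^j)\le\delta,\qquad b:=\log\frac1{\tilde x^j(D)}\in[\ell'/2,2\ell'],\qquad\frac{R'}2\,b\ge L_1\Big(1+\log\frac1\theta\Big),$$
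and that, outside $X$,
$$\big|u^k-T\tilde x^k-J_D(\tilde x^k-z)+R'1_W\big|\le R'/4.$$
Indeed, the last error consists of a term bounded by $\eta'$, the term $F_D(\tilde x^k-z)$, and the term $T'x^k-T^D\tilde x^k$, which tends to zero with $\gamma$. These choices do not depend on $\mathcal P'$, $T'$ or the path.

Lemma 6, with $v=R'/2$, now gives $N'\le2L_1\ell'$, a contradiction. Therefore
$$N\le\frac{2\Gamma}{R'}\log\frac1{m_0}+N',\qquad\sum_km_k\le\frac1{1-\rho^{-1}}+N',$$
which is (15) for a sufficiently large constant. □

### 7.3. Proof of Theorem 5

We construct excitable triples $(\mathcal P_n,T_n,R_n)$ and suitable balls $B_n\subset U_n$. We write $T_nx=q_n+A_n(x-z)$ and $\kappa_n=R_n/z(B_n)$. Each $q_n$ will vanish on a neighborhood of $\operatorname{supp}z$.

Start with $\mathcal P_0=\{\Omega\}$, $q_0=0$, $A_0\equiv\sigma$ and $R_0=2\sigma$. Under (14) with $\eta=\sigma/2$, we have $u^k\le-\sigma$ on $D$. Thus $x^k(D)$ grows geometrically, and the triple is excitable.

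Suppose that stage $n$ is given. Let $\tau_n\in(0,2^{-n-1}\sigma]$ be a tolerance, to be restricted further below.

**1) Adding the antisymmetric terms.** Choose $s$ by Lemma 7, for this value of $n$. Refine $\mathcal P_n$ to a partition with cells of diameter at most $1/(n+1)$, on which $s$ and $1_{B_n}$ are constant. Let $V$ be the cell containing $\omega_*$. Choose a suitable ball $B_{n+1}\subset\operatorname{int}V$, and put
$$R_{n+1}=\min\{\delta/2,\ 2^{-n-1}\sigma z(B_{n+1})\}.$$

Next choose a closed ball $D\subset V\setminus(B_{n+1}\cup\{\omega_*\})$ that is small in the sense of Lemmas 7 and 8, and for which $\|F_D\|\le\kappa_n$. Take $\gamma$ from Lemma 8, with $R'=R_{n+1}$. Splitting $V$ into $D$ and $V\setminus D$ gives a partition $\mathcal Q$ on which $T_n^D$ is a step operator.

By Lemma 7, the orbit of $T_n^D$ has mass greater than $1$ at some time $k_n\ge n$. By Lemma 4, the same holds for all admissible continuous operators within some distance $\zeta_n>0$ of $T_n^D$.

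**2) Smoothing.** For $0<r\le1/(n+1)$, let $\{p_C\}_{C\in\mathcal Q}$ be the continuous partition of unity obtained by normalizing the functions $(r-d(\cdot,C))^+$. Put
$$\tilde A_n(\omega,\omega')=\sum_{C,C'}p_C(\omega)p_{C'}(\omega')A_n^D(C,C'),\qquad\tilde q_n=\sum_Cp_C\,q_n(C).$$
For a signed measure $\Delta$, let $\tilde\Delta$ place the mass $\langle p_C,\Delta\rangle$ at one point of each cell $C$. Then
$$\langle\tilde A_n\Delta,\Delta\rangle=\langle A_n\tilde\Delta,\tilde\Delta\rangle,\qquad\tilde\Delta(\Omega)=\Delta(\Omega).\tag{23}$$

The smoothed data agree with those of $T_n^D$ whenever their arguments lie outside
$$X=\bigcup_{C\in\mathcal Q}\{\omega\in C:d(\omega,\Omega\setminus C)<r\}.$$
We have $\nu(X)\to0$ as $r\to0$, and $X\in\mathcal A$ for all but countably many $r$. Choose such an $r$ so small that $\nu(X)\le\gamma$, $X$ avoids $B_{n+1}\cup\{\omega_*\}$, and $\tilde q_n$ vanishes on $\operatorname{supp}z$.

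**3) Returning to a step operator.** Let $\mathcal P_{n+1}$ consist of the nonempty sets $C\setminus X$, together with a fine subdivision of the sets $C\cap X$, for $C\in\mathcal Q$. Choose a point $\omega_C$ in each new cell, and a number $\sigma'\in(0,\tau_n]$. Define
$$A_{n+1}(C,C')=\tilde A_n(\omega_C,\omega_{C'})+\sigma'1_{\{C=C'\}},$$
$$q_{n+1}(C)=\inf_C\tilde q_n+\sigma'1_{\{d(C,\operatorname{supp}z)>0\}}.$$
Take the subdivision fine enough, and $\sigma'$ small enough, that these data are uniformly within $\min\{\gamma,\tau_n\}$ of $\tilde A_n$ and $\tilde q_n$.

The function $q_{n+1}$ vanishes on every cell at distance zero from $\operatorname{supp}z$, hence on a neighborhood of that set. Moreover,
$$\|A_{n+1}\|\le\|A_n\|+2\kappa_n+\tau_n,\qquad\|q_{n+1}\|\le\|q_n\|+\tau_n.$$
Since $\sigma+\sum_n(2\kappa_n+\tau_n)\le K_0\sigma$, all the required norm bounds persist. Thus $T_{n+1}$ is definite, and by Lemma 8 the new triple is excitable. Also $B_{n+1}\subset U_{n+1}=V\setminus(D\cup X)$, which completes the stage.

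**4) Passing to the limit.** For $n\ge1$, take $r$ at stage $n$ so small that $\tilde A_{n-1}$ and $\tilde q_{n-1}$ change by at most $\tau_{n-1}$ when their arguments move by at most $r$. Then
$$\|\tilde A_n-\tilde A_{n-1}\|\le2\tau_{n-1}+2\kappa_n.$$
The symmetric parts of these kernels differ by at most $2\tau_{n-1}$, because $J_D$ and $F_D$ are antisymmetric. The same bound holds for $\|\tilde q_n-\tilde q_{n-1}\|$. Hence the smoothed data converge uniformly to continuous $A$ and $q$, which define an admissible operator $T$.

Let $n\ge1$ and $\|\Delta\|_1\le1$. At stage $n$, both $r$ and the diameters of the cells of $\mathcal P_n$ are at most $1/n$. Therefore
$$\|\Delta\|_*\le\frac2n+\sum_{C\in\mathcal P_n}|\tilde\Delta(C)|.$$
By (23), definiteness, and the definition of $q_n$, there is $c_n>0$ such that
$$\langle\tilde A_n\Delta,\Delta\rangle\ge c_n\ \text{ if }\|\Delta\|_*\ge\tfrac3n,\qquad\tilde q_n(\omega)\ge c_n\ \text{ if }d(\omega,\operatorname{supp}z)\ge\tfrac3n.$$
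The tolerance $\tau_n$ is first used after $c_n$ has been determined. We may thus require $2\sum_{j\ge n}\tau_j<c_n$ for all $n\ge1$. It follows that $T$ is strictly monotone and $\{q=0\}=\operatorname{supp}z$.

Finally, $\operatorname{dist}(T_n,T_n^D)$ can be made arbitrarily small in step 1, and $\operatorname{dist}(T_n^D,T_{n+1})$ in steps 2 and 3. We choose them so that, for every $n$, the distances occurring after $T_n^D$ have sum less than $\zeta_n$. Then $\operatorname{dist}(T,T_n^D)<\zeta_n$. Hence the orbit of $T$ satisfies $|x^{k_n}|>1=2|z|$ for every $n$. □

### 7.4. The criterion

The results of Sections 6 and 7 combine as follows.

**THEOREM 6:** *Fix $\varphi\in\Phi_4$, parameters satisfying (9), an initial measure $x^0$ of full support, and $z\in M$. The following statements are equivalent.*

*i) For every continuous paramonotone $T:M\to C(\Omega)$ having $z$ as its unique, strictly complementary solution, every GPPA sequence converges weakly to $z$.*

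*ii) The same holds for every strictly monotone affine integral operator with continuous data having $z$ as a strictly complementary solution.*

*iii) The support of $z$ is finite, or $H(z,x^0)<\infty$.*

*Proof:* Statement (ii) is a special case of (i). Theorem 5 shows that (ii) implies (iii). Theorems 2 and 3 show that (iii) implies (i). □

**COROLLARY 1:** *Let $\Omega=[0,1]^n$, let $x^0$ be Lebesgue measure, and let $z=fx^0$ with $0\le f\in L^1$. Assume $\varphi\in\Phi_4$ and (9). Then GPPA converges weakly for every continuous strictly monotone operator having $z$ as its solution if and only if $\int f\log^+f<\infty$.*

*Proof:* Apply Theorems 2 and 5. □

*Remark 1:* For $\varphi(t)=2(\sqrt t-1)^2$, the quantity $d_\varphi(z,x^0)$ is finite for every $z\in M$. Thus finiteness of the divergence used by the algorithm does not guarantee convergence.

*Remark 2:* The lower bound in (9) cannot be omitted from Theorem 5. Suppose that $\varphi'(\infty)<\infty$, $\lambda_k\to0$, and $T$ is paramonotone with a unique solution $z$. By (5), continuity and full support, $Tx^k\ge-\lambda_k\varphi'(\infty)$ on $\Omega$. Together with (6), this gives
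$$\langle Tx^k,x^k-z\rangle\le\lambda_k\big(|x^{k-1}|-|x^k|+\varphi'(\infty)|z|\big).$$
By Lemma 1, for large $k$ the mass decreases whenever $\|x^k-z\|_*\ge1$. So the sequence is bounded, the right-hand side tends to zero, and $x^k\to z$.

*Remark 3:* The kernels in Theorem 5 are only shown to be continuous. We do not determine the corresponding criterion for smooth or analytic kernels.
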